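# Adaptivity helps even when pools are reused: limits on the number of mixing operations in non-adaptive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Grover measured the complexity of sensing by the number of non-zero entries of the sensing matrix. For one-sparse signals of length $N$ and $\Theta(\log N)$ measurements, they showed that adaptivity lowers this number from $\Theta(N\log N)$ to $O(N)$. In pooling, it stands for the number of mixing operations, but the gap disappears once intermediate pools may be reused. We show that a different gap, governed by the sparsity $K$, survives every form of reuse.

We allow arbitrary circuits with non-negative weights and arbitrary decoders. The task is to recover the support of every non-negative $K$-sparse signal in Gaussian noise. Suppose that the error probability is at most $1/N$ and that the column norms are within a constant factor of the least value permitting this. Then every fixed non-adaptive design with at most $cN$ measurements needs $\Omega(N\log K)$ operations, even if the amplitudes are known to within a fixed percentage. For $K\le N^\alpha$ with $\alpha<1/2$, a binary matrix with $O(K\log N)$ rows attains this order. In the same range, two adaptive rounds need only $O(N)$ operations. So does one round when all amplitudes equal a known value.

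## I. Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ with at most $K$ non-zero entries is observed through
$$y=Ax+z,\qquad z\sim\mathcal N(0,I_M),\tag{1}$$
where $M\ll N$. An adaptive strategy may choose later rows of $A$ after seeing earlier measurements. This can improve the minimax mean square error by at most a logarithmic factor [2], and it gives a logarithmic gain in the energy needed for support recovery [3].

Dutta and Grover [1] asked whether adaptivity makes the measurements cheaper to form. They counted the non-zero entries of $A$, its $l_0$ cost, and interpreted this as the number of multipliers in a filter or of mixing operations in a pooled test. For $K=1$ and $M=\Theta(\log N)$, they proved that non-adaptive sensing costs $\Theta(N\log N)$, whereas bisection costs $O(N)$.

The $l_0$ cost assumes that each pool is prepared from the original samples. A pool can also be prepared from other pools. In this way any binary matrix with $O(\log N)$ rows can be applied with $O(N)$ additions [7], [14], and the one-sparse gap vanishes. This leaves open whether adaptivity saves mixing operations at all.

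In this paper we show that it does. With order-optimal sensing energy, and in the parameter range of Corollary 1, the number of operations is as follows.

| Strategy | Non-zero amplitudes | Mixing operations |
|---|---|---|
| fixed, non-adaptive | in $[\mu,(1+\delta)\mu]$, with $\delta>0$ fixed | $\Theta(N\log 2K)$ |
| fixed, non-adaptive | equal to $\mu$ | $O(N)$ |
| two adaptive rounds | at least $\mu$ | $O(N)$ |

The lower bound allows any depth, any number of intermediate pools, any non-negative weights and any decoder. It persists when the number of measurements is a small constant fraction of $N$.

Earlier lower bounds are of two kinds. The first concerns the sparsity of $A$ itself, for random ensembles [4] or restricted isometries [5], and does not cover reuse. Closest to our argument is the work of Guruswami, Manohar and Mosheiff [6], who find sparse approximate null vectors of random sparse matrices inside tree-like neighbourhoods. We need such vectors for every small circuit, whatever its local structure.

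The second kind concerns circuits. Monotone lower bounds are known for many particular matrices [7], but here the designer may choose the matrix. Morgenstern's determinant method [8] gives $\Omega(M\log M)$ for suitably scaled Johnson–Lindenstrauss maps [9], which is below the trivial bound $N$ under strong compression. Ailon [10] proves $\Omega(N\log N)$ for Fourier transforms computed through well-conditioned steps, while unrestricted Fourier circuits can be smaller [11]. We make no conditioning or isometry assumption. On the constructive side, the fast transforms of [12], [13] use subtraction, which is unavailable when samples are mixed.

*Why does reuse not remove the need for feedback?* In a non-negative circuit nothing cancels, so the energy constraint limits the number of pools that carry much of the signal. The rest of a small circuit is described by a sparse linear system with bounded coefficients and many solutions. A polynomial filter of degree $O(\log K)$ turns these into approximate solutions supported on fewer than $K$ items. As a result, an extra item can be hidden by slightly changing the amplitudes of other items that are present. A second round defeats this by measuring the suspects separately.

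## II. Notation and Problem Formulation

Logarithms are to base 2. We write $A_i$ for the $i$-th column of $A$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The Gaussian tail function is $Q$. We use the fact that $Q^{-1}(s)\ge c\sqrt{\log(1/s)}$ for $0<s\le1/4$, with an absolute constant $c>0$.

A **mixing circuit** is a directed acyclic graph whose sources are the items $1,\dots,N$. Its other nodes are *pools*. Item $i$ holds $v_i=x_i$, and pool $g$ holds
$$v_g=\sum_{h\to g}w_{gh}v_h,\qquad w_{gh}>0.$$
Each of the $M$ measurements reads one pool, which defines the non-negative matrix $A$ in (1). The **mixing cost** $L$ is the number of edges. Without intermediate pools it is the $l_0$ cost. As in [1], sensing energy is limited by
$$\|A_i\|\le\tau\qquad(i=1,\dots,N).\tag{2}$$

A two-round strategy chooses a second circuit after seeing the outputs of the first. Its costs and measurement counts are added, and (2) applies to the stacked matrix.

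Let $\mathcal X_\delta$ be the set of vectors with at most $K$ non-zero entries, each in $[\mu,(1+\delta)\mu]$. In $\mathcal X_\infty$ the amplitudes have no upper bound. A strategy *recovers* $\mathcal X_\delta$ with error $\epsilon$ if, for each $x\in\mathcal X_\delta$, it returns the support of $x$ with probability at least $1-\epsilon$. Throughout, $0<\epsilon\le1/4$. A non-adaptive circuit is fixed unless we say that it is random.

## III. Main Results

Our first theorem is the lower bound.

**Theorem 1.** *For each $\delta\in(0,1]$ there is $c>0$ with the following property. Let $2\le K\le N$ and $M\le cN$. Every non-adaptive mixing circuit that satisfies (2) and recovers $\mathcal X_\delta$ with error $\epsilon$ has*
$$L\ \ge\ c\,N\log K\cdot\frac{\sqrt{\log(K/\epsilon)}}{\mu\tau}.\tag{3}$$

*Suppose instead that the circuit is drawn at random within the budgets $L,M,\tau$, independently of the signal, and is known to the decoder. If the error is averaged over this draw, then (3) holds with $K$ replaced by*
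$$K'=\min\{K,\ \log(1/\epsilon)/\log N\},$$
*provided that $K'\ge1/c$.*

Under the scaling $\tau=\Theta(Q^{-1}(\epsilon)/\mu)$ of [1], (3) gives $L=\Omega(N\log K)$.

*Proof Sketch:* For half of the items $i$ we construct a sparse vector $u_i$ with small entries such that $\|A(e_i+u_i)\|=O(\tau L/(N\log K))$. Adding $\mu(e_i+u_i)$ to a suitable signal changes its support, so the decoder must be able to detect this small change in $Ax$.

The next theorem shows that binary matrices attain the order $N\log K$.

**Theorem 2.** *Fix $\alpha<1/2$, and let $N$ be large and $1\le K\le N^\alpha$. There is a binary matrix $A^0$ with $O(K\log N)$ rows and mixing cost $O(N\log2K)$, having the same number $m$ of ones in every column, such that*
$$\|A^0x\|^2\ge c\,m\|x\|^2\quad\text{for all $2K$-sparse }x.\tag{4}$$
*The matrix $\tau A^0/\sqrt m$ recovers $\mathcal X_\infty$ with error $\epsilon$ whenever $\mu^2\tau^2\ge C\log(N/\epsilon)$. The constants depend only on $\alpha$.*

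*For $N^{1/3}\le K\le N/\log^4N$, the same conclusions hold with $O(K\log^4N)$ rows.*

*Proof Sketch:* We partition the items into blocks of size about $K$ in a constant number of ways. For any sparse vector, some partition places almost all of its energy on one item per block. Hadamard transforms spread this energy evenly over about $K$ channels, and each channel needs only $O(\log N)$ random sums. Positive and negative terms are kept in separate pools.

**Theorem 3.** *Fix $\alpha<1$, and let $N$ be large, $1\le K\le N^\alpha$ and $\mu^2\tau^2\ge C\log(N/\epsilon)$. Subject to (2), and with $M=O(K\log N)$ and $L=O(N)$:*

*(a) a two-round strategy recovers $\mathcal X_\infty$ with error $\epsilon$;*

*(b) a non-adaptive strategy recovers $\mathcal X_0$ with error $\epsilon$.*

*Both strategies are deterministic, and the constants depend only on $\alpha$.*

**Corollary 1.** *Fix $\delta\in(0,1]$, $\alpha<1/2$, $\beta>0$ and a sufficiently large constant $C$. Let $N$ be large and*
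$$K\le N^\alpha,\qquad K/\epsilon\ge N^\beta,\qquad \mu^2\tau^2=C\log(N/\epsilon).$$
*For every measurement budget between $CK\log N$ and $N/C$, the least mixing cost of a fixed non-adaptive strategy that satisfies (2) and recovers $\mathcal X_\delta$ with error $\epsilon$ is $\Theta(N\log2K)$. Two rounds need only $O(N)$.*

This energy has the smallest order at which non-adaptive recovery is possible; see (5). The condition on $K/\epsilon$ holds for every $K$ if $\epsilon\le1/N$, and for every $\epsilon$ if $K$ grows as a power of $N$.

## IV. Proofs of Theorems 1, 2 and 3

### A. Preliminary Results

The following four lemmas are standard. We include their short proofs.

**Lemma 1.** *For odd $D\ge1$ there is a polynomial $\psi$ with $\psi(0)=1$ such that*
$$|\psi(t^2)|\le1,\qquad |t\,\psi(t^2)|\le1/D\qquad(|t|\le1).$$
*The absolute values of its coefficients sum to at most $3^D$.*

*Proof:* Take $\psi(t^2)=(-1)^{(D-1)/2}T_D(t)/(Dt)$, where $T_D$ is the Chebyshev polynomial. At $t=\sin\phi$ this equals $\sin(D\phi)/(D\sin\phi)$. The coefficient bound follows from $T_{n+1}=2tT_n-T_{n-1}$. ∎

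**Lemma 2.** *If $x^0,\dots,x^q$ have distinct supports and a decoder errs with probability at most $\epsilon$ on each, then $\max_i\|A(x^i-x^0)\|\ge Q^{-1}(\epsilon/q)$.*

*Proof:* For some $i\ge1$, the decoder returns the support of $x^i$ with probability at most $\epsilon/q$ under $x^0$. It does so with probability at least $1/2$ under $x^i$. By the Neyman–Pearson lemma, the former probability is at least $Q(\|A(x^i-x^0)\|)$. ∎

Applied to $0,\mu e_1,\dots,\mu e_N$, this shows that non-adaptive recovery requires
$$\mu\tau\ge Q^{-1}(\epsilon/N).\tag{5}$$

**Lemma 3.** *Suppose that $n(16ek/q)^{d/16}\le1/3$. There are $d$ partitions of $\{1,\dots,n\}$, each into at most $q$ classes, such that every set $S$ with $|S|\le k$ meets at least $\frac{15}{16}d|S|$ classes in total. At least $\frac78d|S|$ classes contain exactly one element of $S$.*

*Proof:* Assign elements to classes independently and uniformly. Expose the $dj$ assignments of a $j$-element set in turn. Each falls in a previously used class with conditional probability at most $k/q$. The probability of at least $dj/16$ repeats is therefore at most $(16ek/q)^{dj/16}$. A union bound gives failure probability at most $\sum_{j\ge1}3^{-j}<1$. For the last claim, each class containing several elements of $S$ accounts for at least one repeat. ∎

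**Lemma 4** (cf. [22]). *If $\|Ax\|\ge\kappa\|x\|$ for all $2K$-sparse $x$, and $\kappa^2\mu^2\ge32\ln(3N/\epsilon)$, then $A$ recovers $\mathcal X_\infty$ with error $\epsilon$.*

*Proof:* Let $E_T$ be the span of the columns indexed by $T$, and put $\xi=\kappa^2\mu^2/4$. Minimize $\operatorname{dist}(y,E_T)^2+\xi|T|$ over $|T|\le K$.

Let $S$ be the true support. For $T\ne S$, put $a=|S\setminus T|$, $a'=|T\setminus S|$ and $j=a+a'$. Let $\Pi$ project onto the orthogonal complement of $E_{S\cap T}$ in $E_{S\cup T}$. Its rank is at most $j$. If $T$ scores no worse than $S$, then
$$\operatorname{dist}(\Pi y,\Pi E_T)^2+\xi a'\le\|\Pi z\|^2+\xi a.$$
Since $\operatorname{dist}(\Pi Ax,\Pi E_T)=\operatorname{dist}(Ax,E_T)\ge\kappa\mu\sqrt a$, the first term is at least $2\xi a-\|\Pi z\|^2$. Thus $\|\Pi z\|^2\ge\xi j/2$. This has probability at most $2^{j/2}e^{-\xi j/8}$. Summing over the at most $N^j$ sets $T$ for each $j\ge1$ gives at most $\epsilon$. ∎

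### B. Real-Valued Mixing Circuits in Noise

The main step is the following deterministic statement. Its proof borrows two classical tools: localization by Chebyshev polynomials, as in [15], and Maurey's random sparsification [16].

**Lemma 5.** *Let $0<\eta\le1/40$, and let $D\ge1$ be odd with $81^{-D}\le\sqrt\eta$. Consider a mixing circuit of cost $L$ with $M\le\eta N$, whose matrix satisfies (2) and has no zero column. For at least $N/2$ items $i$ there is a vector $u_i$ such that:*

1. *$u_i$ has at most $9^{4D}$ non-zero entries, and its $i$-th entry is zero;*
2. *its entries are multiples of $81^{-D}$ of magnitude at most $10\sqrt\eta$;*
3. $\displaystyle\|A(e_i+u_i)\|\le\frac{10\,\tau L}{\eta ND}$.

*Proof:* We may delete pools from which no measured pool is reachable. Every item has an outgoing edge, so $L\ge N$. Every pool has an incoming edge, so there are at most $L$ pools. Put
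$$\theta=\tau/\sqrt\eta,\qquad \lambda=2L/(\eta N).$$

*Step 1: a small set of heavy pools.* The weight of a path is the product of its edge weights, and an empty path has weight one. For each node $h$, let $b_h\in\mathbb R^M$ list the total weights of the paths from $h$ to the measured pools. These vectors are non-negative and non-zero, and $b_i=A_i$ for items. If $h$ is not measured, then
$$b_h=\sum_{h\to g}w_{gh}b_g.\tag{6}$$

We construct a set $Z$ of pools and vectors $f_h\in\mathbb R^N$. For items, put $f_i=e_i$. Process the pools in topological order, setting
$$f_g=\sum_{h\to g,\ h\notin Z}w_{gh}f_h.\tag{7}$$
Add $g$ to $Z$ if it is measured or if $\|f_g\|\|b_g\|>\theta$.

Every path from an item to a measured pool has a first node in $Z$. Splitting the path there gives $A=\sum_{g\in Z}b_gf_g^{\mathsf T}$. All the summands are entrywise non-negative, so
$$\sum_{g\in Z}\|b_g\|^2\|f_g\|^2\le\|A\|_F^2\le N\tau^2.$$
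Consequently,
$$|Z|\le M+N\tau^2/\theta^2\le2\eta N.\tag{8}$$

*Step 2: a bounded sparse system.* Let $V$ consist of the nodes $h\notin Z$ with $f_h\ne0$. It includes all items. Take any $v\in\mathbb R^V$, extend it by zero to the other nodes, and define the residual at each pool by
$$r_g=v_g-\sum_{h\to g}w_{gh}v_h.$$
Since $v$ vanishes on measured pools, (6) gives
$$\sum_g r_gb_g=-\sum_{i=1}^Nv_iA_i.\tag{9}$$

Define a matrix with rows indexed by all pools and columns by $V$:
$$W_{gh}=\theta^{-1}\|b_g\|\|f_h\|\,(\mathbf 1_{g=h}-w_{gh}),$$
where $w_{gh}=0$ for non-edges. For $h\in V$ we have $\|b_h\|\|f_h\|\le\theta$. Non-negativity in (6) also gives $w_{gh}\|b_g\|\le\|b_h\|$. Hence $|W_{gh}|\le1$.

Put $\rho_g=1+\operatorname{indeg}(g)$. Put $\gamma_h=1+\operatorname{outdeg}(h)$ for pools and $\gamma_i=\lambda+\operatorname{outdeg}(i)$ for items. Row $g$ of $W$ has at most $\rho_g$ non-zero entries, and column $h$ has at most $\gamma_h$. Moreover,
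$$\sum_g\rho_g\le2L=\eta\lambda N,\qquad \sum_{h\in V}\gamma_h\le(1+\eta)\lambda N.\tag{10}$$

Let $G_{gh}=W_{gh}/\sqrt{\rho_g\gamma_h}$. Cauchy–Schwarz over the non-zero entries gives $\|G\|\le1$. With $|u|_*=\sum_h\sqrt{\gamma_h}|u_h|$, the same counts give
$$\sum_g\sqrt{\rho_g}\,|(Gu)_g|\le|u|_*,\qquad |G^{\mathsf T}a|_*\le\sum_g\sqrt{\rho_g}\,|a_g|$$
for all vectors $u$ and $a$. In particular,
$$|G^{\mathsf T}Gu|_*\le|u|_*.\tag{11}$$

Define $J:\mathbb R^V\to\mathbb R^N$ by $(Ju)_i=u_i/\sqrt{\gamma_i}$. Then
$$\|J\|\le\lambda^{-1/2},\qquad \|Ju\|_1\le|u|_*/\lambda,\qquad |J^{\mathsf T}e_i|_*=1.\tag{12}$$
For the assignment $v_h=\|f_h\|u_h/\sqrt{\gamma_h}$, the item values are $Ju$ and the residuals satisfy $\|b_g\|r_g=\theta\sqrt{\rho_g}(Gu)_g$. Let $R$ have columns $\sqrt{\rho_g}\,b_g/\|b_g\|$. Equations (9) and (10) give
$$AJ=-\theta RG,\qquad \|R\|_F^2\le\eta\lambda N.\tag{13}$$

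*Step 3: many exact solutions.* Let $\Pi$ be the orthogonal projection onto
$$\{x:\langle f_g,x\rangle=0\text{ for all }g\in Z\}.$$
By (8), $\operatorname{tr}\Pi\ge(1-2\eta)N$. For any $x$, the assignment $v_h=\langle f_h,\Pi x\rangle$ vanishes outside $V$. By (7), all its residuals are zero. The map $F:\mathbb R^N\to\mathbb R^V$ given by
$$(Fx)_h=\sqrt{\gamma_h}\,\langle f_h,\Pi x\rangle/\|f_h\|$$
therefore satisfies
$$GF=0,\qquad JF=\Pi,\qquad \|F\|_F^2\le(1+\eta)\lambda N.\tag{14}$$

*Step 4: localization.* With $\psi$ from Lemma 1, define
$$P=\psi(G^{\mathsf T}G),\qquad Y=\lambda JP^2J^{\mathsf T}.$$
Then $\|P\|\le1$, $\|GP\|\le1/D$ and $PF=F$. By (12), $0\preceq Y\preceq I$.

We need three estimates on $Y$. First,
$$(1-2\eta)N\le\operatorname{tr}(JPF)\le\|JP\|_F\|F\|_F,$$
so (14) gives
$$\operatorname{tr}Y=\lambda\|JP\|_F^2\ge\frac{(1-2\eta)^2}{1+\eta}N\ge(1-5\eta)N.\tag{15}$$
Second, by (12) and (13),
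$$\|AY\|_F\le\lambda\theta\|R\|_F\|GP^2\|\|J\|\le\lambda\tau\sqrt N/D.\tag{16}$$
Third, (11) and Lemma 1 give $|Pu|_*\le3^D|u|_*$. Together with (12), this yields
$$\|Ye_i\|_1\le9^D\quad\text{for every }i.\tag{17}$$

By (15), at most $N/4$ items have $1-Y_{ii}>20\eta$. By (16), at most $N/4$ have $\|AYe_i\|>2\lambda\tau/D$. Fix any other item $i$. Then $Y_{ii}\ge1/2$, and $Y^2\preceq Y$ implies
$$\sum_{j\ne i}Y_{ji}^2\le Y_{ii}-Y_{ii}^2\le20\eta.$$
Thus $t=Ye_i/Y_{ii}-e_i$ satisfies
$$t_i=0,\qquad \|t\|_\infty\le9\sqrt\eta,\qquad \|t\|_1\le2\cdot9^D,\qquad \|A(e_i+t)\|\le4\lambda\tau/D.$$

*Step 5: rounding.* Round the coordinates of $t$ independently and without bias to adjacent multiples of $81^{-D}$, obtaining $u$. Coordinate $j$ is non-zero with probability at most $81^D|t_j|$ and has variance at most $81^{-D}|t_j|$. Hence
$$\mathbb E|\operatorname{supp}u|\le2\cdot9^{3D},\qquad \mathbb E\|A(u-t)\|^2\le2\tau^29^{-D}.$$
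By Markov's inequality, some outcome exceeds neither bound by more than a factor of three. For this outcome, $|\operatorname{supp}u|\le9^{4D}$, $\|u\|_\infty\le10\sqrt\eta$ and $\|A(u-t)\|\le\sqrt6\,3^{-D}\tau\le\tau/D$. Since $\lambda\ge1$, we obtain $\|A(e_i+u)\|\le5\lambda\tau/D$. Take this vector as $u_i$. ∎

*Proof of Theorem 1:* Constants in this proof may depend on $\delta$. Put $\eta=\delta^2/400$, so that $10\sqrt\eta=\delta/2$, and take $c\le\eta$.

First consider a fixed circuit. Recovery rules out zero columns, so $L\ge N$. With (5), this proves (3) when $K$ is bounded. We may therefore assume that $K$ is large.

Let $D$ be the largest odd integer with $k:=9^{4D}\le\sqrt{K-1}$. Then $k=\Omega(\sqrt K)$, $D=\Omega(\log K)$, and Lemma 5 applies. On the items supplied by the lemma, join $i$ and $j$ if $j\in\operatorname{supp}u_i$ or $i\in\operatorname{supp}u_j$. This graph has average degree at most $2k$. By Turán's theorem it has an independent set of size at least $N/(4k+2)\ge k/6$. Choose an independent set $I$ of size $\lceil k/6\rceil$.

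The set $T=\bigcup_{i\in I}\operatorname{supp}u_i$ is disjoint from $I$ and has at most $k^2\le K-1$ elements. Define
$$x^0=(1+\delta/2)\mu\mathbf 1_T,\qquad x^i=x^0+\mu(e_i+u_i)\quad(i\in I).\tag{18}$$
These signals belong to $\mathcal X_\delta$ and have the distinct supports $T$ and $T\cup\{i\}$. Lemmas 2 and 5 give
$$\Delta:=\frac{10\mu\tau L}{\eta ND}\ \ge\ Q^{-1}(\epsilon/|I|)=\Omega\big(\sqrt{\log(K/\epsilon)}\big).$$
This is (3).

For a random circuit, let $D$ instead be the largest odd integer with $k:=9^{4D}\le K'/6$. Every realization has a pair $(i,u_i)$ with the three properties in Lemma 5. If it has a zero column $i$, take $u_i=0$. Properties 1 and 2 leave at most
$$N\big(N(2\sqrt k+1)\big)^k\le N^{3k}\le\epsilon^{-1/2}$$
possible pairs. Some fixed pair therefore satisfies property 3 with probability at least $\sqrt\epsilon$.

Form the two signals (18) for this pair, with $I=\{i\}$. Their average error probability is at least $\sqrt\epsilon\,Q(\Delta/2)$. Thus $\Delta\ge2Q^{-1}(\sqrt\epsilon)$. Since $K'$ is large, $D=\Omega(\log K')$ and $K'\le1/\epsilon$, the claim follows. ∎

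### C. Binary Sensing Matrices

The construction combines blockwise Hadamard transforms with expanding partitions, in the spirit of Indyk [17]; expanders were used for sensing in [18]. The uniform estimate uses the small-ball method [19], and the final sums use the mailman algorithm [14].

*Proof of Theorem 2:* Let $s$ be the least power of two with $s\ge K$. Apply Lemma 3 to the $N$ items, with $k=2K$ and $q=\lceil N/s\rceil$. Since $k/q\le4N^{2\alpha-1}$, a constant number $p$ of partitions suffices. Take $p$ divisible by 16.

Split each class into blocks of at most $s$ items. This can only increase the number of classes met by a set. After padding with zeros, each partition has $n=2\lceil N/s\rceil$ blocks of length $s$.

Let $H$ be the $s\times s$ Walsh–Hadamard matrix with entries $\pm1$. For partition $\ell$ and channel $a\in\{1,\dots,s\}$, define
$$v_{\ell,a}(x)=\big((Hx_B)_a\big)_B\in\mathbb R^n,$$
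where $B$ ranges over the blocks of that partition. For each $(\ell,a)$, take $t=\lceil C_0\log N\rceil$ inner products of $v_{\ell,a}(x)$ with independent uniform sign vectors. This defines a matrix $\Phi$ with $m=pst$ independent rows and entries $\pm1$.

Write $\Phi=\Phi^+-\Phi^-$ as the difference of its positive and negative parts, and stack these to form $A^0$. This binary matrix has $2m=O(K\log N)$ rows and exactly $m$ ones per column. Also, $\|A^0x\|^2\ge\|\Phi x\|^2/2$.

*Energy in the channels.* Let $x$ be a $2K$-sparse unit vector. By Lemma 3 and Hall's theorem, each item in its support can be assigned $15p/16$ of the blocks containing it, with no block assigned twice.

Averaging over partitions gives an $\ell$ in which the items not assigned their block have total energy at most $1/16$. Let $x''$ be the restriction of $x$ to those items, and put $x'=x-x''$. The vector $x'$ has at most one non-zero entry per block. Therefore
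$$\|v_{\ell,a}(x')\|^2=\|x'\|^2\ge\frac{15}{16}\ \text{ for every }a,\qquad \frac1s\sum_a\|v_{\ell,a}(x'')\|^2=\|x''\|^2\le\frac1{16}.$$
For at least half of the channels it follows that
$$\|v_{\ell,a}(x)\|\ge\sqrt{15/16}-\sqrt{1/8}>1/2.$$

For a uniform sign vector $\sigma$, the Paley–Zygmund inequality gives $\Pr(|\langle\sigma,v\rangle|\ge\|v\|/2)\ge3/16$. If $U(x)$ counts the rows with $|(\Phi x)_j|\ge1/4$, we conclude that
$$\mathbb EU(x)\ge\frac{3m}{32p}.\tag{19}$$

*Uniformity over signals.* Fix $\Phi$ and a set of $2K$ coordinates. The $2m$ hyperplanes $(\Phi x)_j=\pm1/4$ divide this coordinate subspace into at most $(4m+1)^{2K}$ faces. For large $N$, the set of rows counted by $U(x)$ thus takes at most $N^{4K}$ values as $x$ ranges over all $2K$-sparse vectors. Symmetrization and the maximal inequality for finitely many random sign sums give
$$\mathbb E\sup_x|U(x)-\mathbb EU(x)|\le2\sqrt{2m\ln(2N^{4K})}.$$
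For large $C_0$, this is at most half of the bound in (19). Some realization therefore has $U(x)\ge3m/(64p)$ for every $2K$-sparse unit vector. This proves (4), and Lemma 4 gives the recovery statement.

*Mixing cost.* Represent a signed sum of distinct items by two pools, one for its positive terms and one for its negative terms. Negation exchanges the pools. Adding two such sums on disjoint sets of items uses at most four edges. Empty pools are omitted. Every addition below is of this form.

The fast Hadamard transforms use $pns\log s=O(N\log2K)$ additions.

Within a channel, any $r\le\log n$ signed combinations of its $n$ values cost $O(n)$ additions. To see this, first add together the values that have the same pattern of $r$ signs. From these $2^r$ sums, compute the last combination using at most $2^r$ additions. Then merge pairs of sums whose patterns differ only in the last sign, and repeat with $r-1$. The total is at most $n+3\cdot2^r\le4n$.

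Since $n\ge\sqrt N$, a constant number of these batches supplies all $t$ combinations. All channels together cost $O(psn)=O(N)$. Scaling the outputs uses a further $2m=O(N)$ edges.

*Larger $K$.* Pad $N$ to a power of two. One can choose $m=O(K\log^4N)$ rows of the Walsh–Hadamard matrix, with repetition allowed, so that the resulting matrix satisfies $\|\Phi x\|^2\ge m\|x\|^2/2$ for every $2K$-sparse $x$ [23], [24, Ch. 12]. Form $A^0$ as before. The two-pool version of the fast transform costs $O(N\log N+m)$, which is $O(N\log K)$ in the stated range. ∎

### D. Comparison with Adaptive Sensing

The first round narrows the support to a short list, as in two-stage group testing [20]. It is made cheap by cascading sparse expanders, an idea familiar from linear-time codes [21].

*Proof of Theorem 3:* Apply Lemma 3 to the items, with $k=8K$ and $q=\lceil N/\log N\rceil$. A constant number $p\ge2$ of partitions suffices. Form one pool from each non-empty class, using unit weights. This creates $O(N/\log N)$ intermediate pools.

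Apply the lemma again to these pools, with $k=4pK$, $q=\lceil32ek\rceil$ and $d=\Theta(\log N)$. Measure the sum of each resulting class, using weight $w=\tau/(p\sqrt{2d})$. This circuit has $M_1=O(K\log N)$ measurements and $O(N)$ edges. Its column norms are at most $pw\sqrt d=\tau/\sqrt2$.

*(a)* Call a measurement *positive* if it exceeds $w\mu/2$, and *corrupted* if its noise has magnitude at least $w\mu/2$. Corruptions are independent, each with probability
$$\pi_0\le2\exp\big(-\mu^2\tau^2/(16p^2d)\big).$$

At most $pK$ intermediate pools contain a non-zero item. The probability that one of them has at least $d/2$ corrupted measurements is at most $pK2^d\pi_0^{d/2}$. The probability of at least $Kd$ corruptions overall is at most $2^{M_1}\pi_0^{Kd}$. Since $d$ and $M_1/K$ are $O(\log N)$, both probabilities are at most $\epsilon/3$ for large $C$. Suppose that neither event occurs.

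Flag an intermediate pool if at least half of its measurements are positive. Every pool containing a non-zero item is flagged, and there are at most $(p+1)Kd$ positive measurements. By expansion, $4pK$ flagged pools would meet at least
$$\left(\tfrac12-\tfrac1{16}\right)4pKd>(p+1)Kd$$
distinct positive measurements. Hence fewer than $4pK$ pools are flagged.

List the items all of whose $p$ pools are flagged. The list contains the support. It has fewer than $8K$ items, since $8K$ items meet more than $4pK$ pools. The strategy stops if its list is longer, so its budgets hold for every noise realization.

In the second round, measure each listed item alone with weight $\tau/\sqrt2$, and threshold at $\mu\tau/(2\sqrt2)$. This respects (2), and it errs with probability at most $8Ke^{-\mu^2\tau^2/16}\le\epsilon/3$.

*(b)* Use only the first-round circuit. Let $x,x'\in\mathcal X_0$ differ in $j\le2K$ coordinates. By the last claim of Lemma 3, between $\frac78pj$ and $pj$ intermediate pools differ, each by at least $\mu$. Applying the claim to the second layer, at least $(\frac78)^2pdj$ noiseless measurements differ by at least $w\mu$. Thus
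$$\|A(x-x')\|^2\ge\frac{3j\mu^2\tau^2}{8p}.$$
Nearest-neighbour decoding errs with probability at most
$$\sum_{j\ge1}N^j\exp\big(-3j\mu^2\tau^2/(64p)\big)\le\epsilon$$
for large $C$. ∎

*Proof of Corollary 1:* The condition $K/\epsilon\ge N^\beta$ gives $\log(K/\epsilon)=\Theta(\log(N/\epsilon))$. Theorem 1 then gives the lower bound for $K\ge2$, and $L\ge N$ gives it for $K=1$. Theorems 2 and 3 give the upper bounds. ∎

### E. Discussion on the Assumptions

The $l_0$ cost and the mixing cost can be very different. The matrix of Theorem 2 with $O(K\log N)$ rows has $\Theta(NK\log N)$ non-zero entries, yet needs only $O(N\log2K)$ operations. The $l_0$ bound of [1] decreases as $M$ grows, whereas the mixing cost keeps the same order from $M=CK\log N$ to $M=N/C$.

Uncertainty in the amplitudes is necessary for Theorem 1, by Theorem 3(b). The matrix used there has only $O(\log N)$ non-zero entries per column. For equal amplitudes and growing $K$, its $l_0$ cost is thus below the order $NK\log N$ stated in the conclusion of [1].

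Non-negativity of the weights is used twice in Lemma 5: to bound the number of heavy pools, and to bound the entries of $W$. The theorem does not cover circuits that cancel large terms before the energy constraint is imposed. Subtraction in the decoder is unrestricted.

## V. Conclusions

Reusing pools removes the advantage of adaptivity in mixing cost for bounded $K$, but the advantage returns as $K$ grows. Under the conditions of Corollary 1, a fixed design needs $\Theta(N\log2K)$ operations, and one round of feedback reduces this to $O(N)$. When $K$ is a power of $N$, this restores the $N\log N$ versus $N$ separation of [1] for arbitrary mixing procedures.

We have not shown that (3) is tight when the energy is far above its minimum. Our bound for random designs is superlinear only at very small error probabilities. Both cases remain open.
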